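\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Conditions for Monotone Optimal Pricing of Regulation Service Reserves Under Purchase Driven Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the price that a building operator should broadcast to a finite pool of duty cycle appliances in order to follow a regulation signal under a discounted quadratic tracking penalty. Zhang, Caramanis and Baillieul gave monotonicity properties of this price when energy packets are identical and preferences are an exogenous function of the signal. We let the control act on the preferences: each purchase translates the distribution of later utilities downward according to an arbitrary convex nonincreasing kernel. Packets have exponential durations and may differ at random in power and in mean duration. We assume an explicit upper bound on the rate at which an appliance reads the price. The bound is vacuous in the earlier model and involves neither the pool size nor the utility distribution. We prove, with two-sided estimates, that (i) the optimal price is nondecreasing in the number of active packets of every type, (ii) a loss of utility caused by past purchases lowers the price by at most a fixed fraction of that loss, and (iii) the price is nonincreasing in the signal, provided that the signal has an order preserving, nonexpanding coupling and only a small monotone direct effect on preferences. For one packet type the constant in our condition is best possible. A similar condition covers packets of fixed length. Finally, we show that in the earlier model the stated monotonicity at equal tracking error can fail when the signal is bounded, and we prove it outside an explicit boundary layer when the signal is clipped at its limits.
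\end{abstract}

\section{Introduction}

Power systems with a large share of wind and solar generation need more regulation service reserve (RSR), and pools of cooling appliances can supply part of it. A smart building operator (SBO) that has sold such a reserve must make its consumption follow a random signal issued by the system operator. It can do so without taking over the appliances, by broadcasting a price and letting each idle appliance decide whether to buy a packet of energy. Dynamic programming (DP) models of this scheme were developed in \cite{PLC}, \cite{BCP}, \cite{BCPC}, with monotonicity and convexity results in \cite{BCP}. The use of energy packets for load control goes back to \cite{ZB}.

The work closest to ours is that of Zhang, Caramanis and Baillieul \cite{ZCB}. They observe that in a finite pool a period of low prices leaves the rooms cool and the occupants less willing to buy. Their main result \cite[Theorem 1]{ZCB} states that the optimal price (1) is nondecreasing in the number of active appliances, (2) is nonincreasing when that number and the signal rise together at equal tracking error, and (3) is nonincreasing in the signal. To make the DP tractable, they replace the statistic that describes preferences by its regression on the signal. In the problem that is solved, therefore, a purchase has no effect on later preferences, and the controlled state is a single integer.

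Our principal contribution, Theorem 1, is a monotonicity theorem in which this feedback is present. A purchase lowers utilities $t$ time units later by $\psi(t)$, where $\psi$ is any nonnegative continuous convex nonincreasing function, and there may be any finite number of packet types. The controlled state then consists of a vector and a curve. The theorem assumes one explicit inequality per packet type, which always holds in the model of \cite{ZCB}. For a single type of unit power it reads
\begin{equation}\label{single}
\lambda\psi(0)\le 2\kappa\,\frac{r+\mu}{r+2\mu},
\end{equation}
where $\lambda$ is the price reading rate, $\mu$ the packet completion rate, $r$ the discount rate and $\kappa$ the tracking penalty coefficient. The right side cannot be increased (Proposition 4). The theorem bounds each price increment from both sides. Its statement about the signal needs a coupling assumption in addition.

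We also settle the role of the limits of the signal range, which \cite{ZCB} leaves unspecified. In the model of that paper, property (3) holds whenever the signal has an order preserving coupling. Property (2) rests there on a proposition whose proof is omitted. We show that it can fail at every state, and that for a signal clipped at its limits it holds away from those limits (Proposition 5 and Theorem 2).

The proof follows the classical plan of propagating inequalities through value iteration \cite{Lippman}, \cite{WS}, \cite{Koole}. Kumar, Lewis and Topaloglu \cite{KLT} used this plan for a single queue in a Markov environment. They showed that monotonicity in the environment holds when the environment is stochastically monotone and can fail otherwise. Bounded monotone sensitivities for a state that records past decisions are known in inventory theory \cite{Zipkin}. After a change of variables our problem resembles trading with transient price impact, where the importance of convex nonincreasing kernels was found by Alfonsi, Schied and Slynko \cite{ASS} for a deterministic quadratic program. To our knowledge these results do not cover a finite pool with control dependent preferences. Our approach is to subtract the cost of never selling again and to confine the second differences of the remainder between zero and explicit constants. The lower bounds are used to propagate the upper bounds, and conversely.

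Sec.~\ref{model} formulates the problem and Sec.~\ref{policy} characterizes the optimal price. Sec.~\ref{properties} contains the main theorem and the sharpness of (\ref{single}). Sec.~\ref{memoryless} returns to the model of \cite{ZCB}, Sec.~\ref{fixed} treats packets of fixed length, and Sec.~\ref{conclusion} concludes.

\section{Problem Formulation}\label{model}

A building has $N\ge2$ appliances. Its consumption should track $\bar n+Ry(t)$, where $\bar n$ is the scheduled consumption, $R>0$ is the reserve sold and $y(t)\in[-1,1]$ is the RSR signal. Time is continuous. The SBO observes the state $(x,s,z)$ described below and chooses a real price $\pi(t)$ on the basis of the past.

\subsection{State Dynamics}

\subsubsection{Dynamics of $z(t)$}
The exogenous state $z(t)$ is a finite Markov chain with generator $Q$, and the signal is a function $y(z)$ of it. In \cite{ZCB}, $z=(y,D)$, where $y$ lies on a grid of step $\Delta y$ and $D=\pm1$ is a direction. At rate $\gamma$ the direction is redrawn, keeping its value with probability $0.8$, and $y$ takes one step in the new direction. We call this chain the \emph{clipped signal} when a step that would leave $[-1,1]$ is cancelled, the direction still being updated.

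\subsubsection{Dynamics of $x(t)$}
There are $m$ packet types. A packet of type $k$ draws power $w_k>0$ for an exponential time of rate $\mu_k>0$. After a purchase the packet turns out to be of type $k$ with probability $q_k$, independently of everything else. Let $x_k$ be the number of active packets of type $k$, let $|x|=\sum_kx_k\le N$, and let $e_k$ be the $k$th unit vector. Completions have the generator
\[
Lf(x)=\sum_k\mu_kx_k[f(x-e_k)-f(x)].
\]
Each of the $N-|x|$ idle appliances reads the price at rate $\lambda>0$ and buys a packet if its utility exceeds the price.

\subsubsection{Dynamics of $s$}
Let $\K$ be the cone of nonnegative, continuous, nonincreasing functions on $[0,\infty)$, and write $s_t=s(t+\cdot)$. The state variable $s\in\K$ records the effect of past purchases: they reduce utilities $t$ time units from now by $s(t)$. During a time $t$ without purchases $s$ becomes $s_t$. A purchase changes $s$ to $s+\psi$, where the kernel $\psi\in\K$ is \emph{convex}. We put $\eta=\psi(0)$. Convexity will be used only through
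\begin{equation}\label{convex}
\psi-\psi_t\in\K\qquad(t\ge0).
\end{equation}

An appliance that reads the price has utility $\xi-s(0)$. Here $\xi$ is drawn afresh from a distribution with finite mean and tail $p_z(v)=\mathrm{Prob}_z(\xi>v)$. The appliance therefore buys when $\xi$ exceeds the \emph{threshold} $\pi+s(0)$.

The motivation is that, with linear heat transfer and utility affine in temperature, the mean utility of the pool responds linearly to past purchases. If the cooling of a packet is credited at purchase and each room relaxes exponentially, then $\psi$ is a mixture of decaying exponentials and $\eta$ is of order $1/N$. Our modeling assumption is that this response translates the utility distribution of the idle appliances, while its shape is governed by $z$.

\subsection{Period Cost}
The tracking penalty accrues at rate
\[
g(x,z)=\kappa\Big[\sum_kw_kx_k-\bar n-Ry(z)\Big]^2,\qquad\kappa>0.
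\]
Let $t_n$ be the time of the $n$th purchase, $\xi_n$ the buyer's draw, and $(x^n,s^n,z^n)$ the state just before the purchase. For a discount rate $r>0$, the optimal cost is
\begin{equation}\label{cost}
J(x,s,z)=\inf\E\Big[\int_0^\infty e^{-rt}g(x(t),z(t))\,dt-\sum_ne^{-rt_n}\big(\xi_n-s^n(0)\big)\Big].
\end{equation}
The sum converges absolutely in mean, since readings occur at rate at most $N\lambda$ and $s^n(0)\le s(0)+n\eta$.

\subsection{The Memoryless Pool}
We call the case $m=1$, $w_1=1$, $\psi=s=0$ the \emph{memoryless pool}. The model of \cite{ZCB} is the memoryless pool with $\xi=U(T)$, where $U$ is increasing and the temperature $T$ has a trapezoidal density whose corner $\hat T$ decreases with $y$. The uniformized Bellman equation of that paper, with discount factor $\alpha$, corresponds to $r=(1-\alpha)/\alpha$, and $J$ is $\alpha$ times its value function. Its temperature threshold is obtained by truncating our threshold to the range of $U$ and applying $U^{-1}$. Weak inequalities between thresholds therefore carry over.

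\section{Net Utility and Optimal Policy}\label{policy}

For a function $f$ of the state, define
\[
\Delta_kf=f(x+e_k,s,z)-f(x,s,z),\qquad
\nabla_kf=f(x+e_k,s+\psi,z)-f(x,s,z),\qquad
\nabla f=\sum_kq_k\nabla_kf .
\]
Thus $\nabla f$ is the expected change in $f$ caused by a purchase. From the definition of $L$,
\begin{equation}\label{commute}
\Delta_kLf=(L-\mu_k)\Delta_kf .
\end{equation}

\subsection{Net Utility of a Purchase}
Let $J_0=(r-L-Q)^{-1}g$ be the cost of never selling again. Put
\begin{equation}\label{ak}
\ell=\nabla J_0+s(0),\qquad a_k=2\kappa w_k\sum_j\frac{q_jw_j}{r+\mu_j+\mu_k}.
\end{equation}

\head{Proposition 1} We have $J=J_0-V^\star$, where
\begin{equation}\label{V}
V^\star(x,s,z)=\sup\E\sum_ne^{-rt_n}\big(\xi_n-\ell(x^n,s^n,z^n)\big),
\end{equation}
and the two problems have the same optimal policies. Moreover,
\begin{equation}\label{ell}
\ell(x,s,z)=\sum_ka_kx_k+s(0)-2\kappa R\sum_jq_jw_j\big[(r+\mu_j-Q)^{-1}y\big](z)+\text{const}.
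\end{equation}

\textit{Proof.} Under any policy, Dynkin's formula for the bounded function $J_0$ gives
\[
\E\int_0^\infty e^{-rt}g\,dt=J_0(x,z)+\E\sum_ne^{-rt_n}\nabla J_0(x^n,z^n).
\]
Substitution in (\ref{cost}) proves the first claim. By (\ref{commute}),
\[
(r+\mu_j-L-Q)\Delta_jJ_0=\Delta_jg=\kappa w_j^2+2\kappa w_j\Big(\sum_kw_kx_k-\bar n-Ry\Big).
\]
Since $Lx_k=-\mu_kx_k$, we can invert term by term. Averaging over $j$ gives (\ref{ell}). \eop

\subsection{Bellman Equation and Optimal Price}
Let
\[
H_z(v)=\lambda\E_z(\xi-v)^+=\lambda\int_v^\infty p_z(t)\,dt .
\]
For a bounded Borel function $V$, set $u=\ell-\nabla V$ and $h=H_z(u)$ at states with $|x|<N$, and set $h=0$ at states with $|x|=N$. Put $\Phi=(N-|x|)h$. Let $\bar\mu=\max_k\mu_k$, let $\bar\gamma$ bound the total jump rates of $Q$, and take
\begin{equation}\label{Lambda}
\Lambda\ge(N+2)(\lambda+\bar\mu)+\bar\gamma .
\end{equation}
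Define
\begin{equation}\label{T}
\G V=V+\frac1\Lambda\big[\Phi+(L+Q)V\big],\qquad
\T V(x,s,z)=\int_0^\infty\Lambda e^{-(r+\Lambda)t}\,\G V(x,s_t,z)\,dt .
\end{equation}

\head{Proposition 2} The operator $\T$ is a contraction in the supremum norm, and its fixed point is $V^\star$. An optimal threshold and an optimal price are
\begin{equation}\label{price}
u^\star=\ell-\nabla V^\star,\qquad\pi=u^\star-s(0)=\nabla J .
\end{equation}

\textit{Proof.} Generate all events from a Poisson clock of rate $\Lambda$, as in \cite{Lippman}. At a tick, some appliance reads the price with probability $\lambda(N-|x|)/\Lambda$. With continuation value $V$, the threshold $v$ then gains $\E_z[(\xi-u)\mathbf 1_{\{\xi>v\}}]$ over refusing to sell. This is largest at $v=u$, where it equals $H_z(u)/\lambda$. Hence $\G V$ is the optimal value just before a tick, and $\T$ is the Bellman operator from one tick to the next.

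In particular $\G$ is monotone and commutes with the addition of constants. It preserves boundedness because $\ell$ is bounded below. So $\T$ is a contraction of modulus $\Lambda/(\Lambda+r)$. Iterating the fixed point equation over successive ticks shows that the fixed point is at least the reward of any policy and equals the reward of its own maximizing policy. The terminal term vanishes in the limit by boundedness. \eop

From now on $\pi$ denotes the price (\ref{price}). It is the unique maximizer in the Bellman equation whenever $\xi$ has a positive density near $u^\star$.

\section{Properties of the Optimal Policy}\label{properties}

We first state the assumptions. For each type $k$ let
\[
\chi_k=\eta+\sum_{j:\,\mu_j=\mu_k}q_j(a_j-a_k)^++\sum_{j:\,\mu_j\ne\mu_k}q_ja_j .
\]

\head{Assumption 1} $\lambda\chi_k\le(r+\mu_k)a_k$ for every $k$.
\medskip

In the memoryless pool $\chi_1=0$, so nothing is assumed. For one type of unit power the assumption is (\ref{single}), which holds whenever $\lambda\eta\le\kappa$. For $\psi=0$ and a common rate $\mu$ it reads $\lambda(\sum_jq_jw_j-w_{\min})\le(r+\mu)w_{\min}$.

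Our lower bounds involve the constants
\begin{equation}\label{theta}
\omega=\sup_{z,v}\big[p_z(v)-p_z(v+\eta+\max_ka_k)\big]\le1,\qquad\theta=\lambda(2+N\omega).
\end{equation}

To compare signal levels we use a Markov chain on a set $\PP$ of pairs $(z,z')$ whose generator $\hat Q$ acts as $Q$ on functions of either coordinate alone. We call it an \emph{ordered coupling} if, for every $(z,z')\in\PP$,
\[
\delta(z,z'):=y(z')-y(z)\ge0\qquad\text{and}\qquad p_{z'}\le p_z .
\]
We then let $\bar\gamma$ bound the jump rates of $\hat Q$ as well, and put
\[
a_*=2\kappa R\sum_jq_jw_j(r+\mu_j-\hat Q)^{-1}\delta\ \ge0 .
\]

\head{Assumption 2} There is an ordered coupling that is nonexpanding, meaning $\hat Q\delta\le0$, and satisfies
\begin{equation}\label{direct}
p_z\Big(v+\frac{r\,a_*(z,z')}{r+\theta}\Big)\le p_{z'}(v)\qquad\text{for all $v$ and all $(z,z')\in\PP$}.
\end{equation}

The conditions on $p_z$ hold trivially when $p_z$ does not depend on $z$. This is a natural case here, since the dependence on $y$ in \cite{ZCB} stands in for the effect that $s$ now carries. The conditions on $\delta$ hold for the clipped signal: take pairs with $y\le y'$ and equal directions, and give both copies the same clock and the same new directions. They also hold for a birth and death signal whose drift is nonincreasing in $y$: run the copies independently until they meet. Since the resolvents are positive and commute with $\hat Q$, Assumption 2 implies
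\begin{equation}\label{super}
\hat Qa_*\le0 .
\end{equation}

We treat all comparisons together by means of \emph{shifts}. A shift $b$ assigns an upper and a lower state to a base point, and $\Delta_bf$ is the value of $f$ at the upper state minus its value at the lower state. The base point is $(x,s,z)$, or $(x,s,z,z')$ for the signal shift. There are four kinds:
\[
\begin{array}{l|l|l|c|c|c|c}
\text{shift }b&\text{upper state}&\text{lower state}&|b|&\mu_b&a_b&\chi_b\\\hline
\text{addition of type }k&(x+e_k,s,z)&(x,s,z)&1&\mu_k&a_k&\chi_k\\
\text{exchange, }\mu_j=\mu_k,\ w_j\ge w_k&(x+e_j,s,z)&(x+e_k,s,z)&0&\mu_k&a_j-a_k&0\\
\text{memory, }\sigma\in\K&(x,s+\sigma,z)&(x,s,z)&0&0&\sigma(0)&0\\
\text{signal, }(z,z')\in\PP&(x,s,z)&(x,s,z')&0&0&a_*(z,z')&0
\end{array}
\]
Here $|b|$ is the number of extra active appliances in the upper state. The first three kinds are called \emph{pool shifts}. The signal shift, whose upper state has the smaller signal, is included only when Assumption 2 holds. By (\ref{ell}), $\Delta_b\ell=a_b\ge0$. Define
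\begin{equation}\label{eps}
\epsilon_b=\frac{(r+\mu_b)a_b-\lambda\chi_b}{r+\mu_b+\theta},\qquad\text{so that}\qquad
\theta\epsilon_b+\lambda\chi_b=(r+\mu_b)(a_b-\epsilon_b).
\end{equation}
Assumption 1 gives $0\le\epsilon_b\le a_b$.

We need two lemmas. The first describes how $h$ changes along a shift.

\head{Lemma 1} Let Assumption 1 hold, and fix a shift $b$ and a base point. Let $H$ and $\tilde H$ be the functions $H_z$ at the lower and the upper state. For $c\ge\epsilon_b$ put $\Gamma(v,c)=H(v)-\tilde H(v+c)$. Then:

(1) $\Gamma$ is nonincreasing in $v$, and nondecreasing in $c$ with slope at most $\lambda$.

(2) $0\le\Gamma(v,c)\le\lambda c$.

(3) $\Gamma(v,\epsilon_b)-\Gamma(v',\epsilon_b)\le\lambda\omega\epsilon_b$ whenever $0\le v'-v\le\eta+\max_ka_k$.

\textit{Proof.} The corresponding tails satisfy $\tilde p(v+\epsilon_b)\le p(v)\le\tilde p(v)$. For a pool shift this holds because $\tilde p=p$, and for the signal shift it is part of Assumption 2. Thus
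\[
\Gamma(v,c)=\lambda\int_v^\infty[p(t)-\tilde p(t+c)]\,dt
\]
has a nonnegative integrand, so $\Gamma$ is nonnegative and nonincreasing in $v$. Its slope in $c$ is $\lambda\tilde p(v+c)\in[0,\lambda]$. Since $\tilde H\ge H$, we have $\Gamma\le H(v)-H(v+c)\le\lambda c$. Finally, $\tilde p\ge p$ shows that the left side of (3) is at most
\[
\lambda\int_v^{v'}[p(t)-p(t+\epsilon_b)]\,dt=\lambda\int_0^{\epsilon_b}[p(v+t)-p(v'+t)]\,dt\le\lambda\omega\epsilon_b .
\]
\eop

If $b$ is any shift and $b'$ is a pool shift, then $\Delta_{b'}\Delta_bf=f_{11}-f_{10}-f_{01}+f_{00}$ involves four \emph{corners}. The first index refers to $b$ and the second to $b'$, with $1$ for upper and $0$ for lower. Whenever $Q$ is applied to a function of a pair $(z,z')$, it is to be read as $\hat Q$.

\head{Lemma 2} The following identities hold:
\begin{align}
\Delta_b(L+Q)f&=(L+Q-\mu_b)\Delta_bf,\label{id1}\\
\nabla(L+Q)f&=(L+Q)\nabla f-\sum_jq_j\mu_j(\Delta_jf)(x,s+\psi,z),\label{id2}\\
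\Delta_{b'}\Delta_b\Phi&=(n-|b|-|b'|)\Delta_{b'}\Delta_bh+|b'|(h_{00}-h_{10})+|b|(h_{00}-h_{01}),\label{id3}
\end{align}
where $n$ is the number of idle appliances at corner $00$. Identity (\ref{id3}) also holds with $\nabla_j$ in place of $\Delta_{b'}$ and $|b'|=1$. Its three coefficients are nonnegative, and a term with a positive coefficient involves only states that have an idle appliance.

\textit{Proof.} For an addition, (\ref{id1}) follows from (\ref{commute}). For an exchange, subtract two instances of it and use $\mu_j=\mu_k$. A memory shift commutes with $L$ and $Q$, and for the signal shift (\ref{id1}) is the defining property of $\hat Q$. To get (\ref{id2}), write $\nabla_jf$ as $(\Delta_jf)(x,s+\psi,z)$ plus a memory difference and apply (\ref{id1}). The corners $00$, $10$, $01$, $11$ have $n$, $n-|b|$, $n-|b'|$, $n-|b|-|b'|$ idle appliances. Comparing coefficients gives (\ref{id3}), and the last claim follows from $n-|b|-|b'|\ge0$. \eop

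\subsection{An Invariant Class of Value Functions}
Let $\C$ be the set of bounded Borel functions $V$ such that, with $u=\ell-\nabla V$,
\begin{align}
\Delta_{b'}\Delta_bV&\ge0&&\text{for every shift $b$ and every pool shift $b'$},\tag{S}\\
\Delta_bu&\ge\epsilon_b&&\text{for every shift $b$},\tag{M}
\end{align}
wherever the left sides are defined. Condition (M) is the upper bound $\Delta_b\nabla V\le a_b-\epsilon_b$. Since a purchase is an addition followed by a memory shift, (S) gives $\Delta_b\nabla V\ge0$. Every $V\in\C$ therefore satisfies
\begin{equation}\label{twosided}
\epsilon_b\le\Delta_bu\le a_b .
\end{equation}

\head{Proposition 3} Under Assumption 1, $\T$ maps $\C$ into $\C$.

\textit{Proof.} See Appendix \ref{appA}.

\subsection{Monotonicity of the Optimal Price}
We can now state the main result.

\head{Theorem 1} Let Assumption 1 hold. The following bounds are valid whenever both states being compared have an idle appliance.

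(1) The optimal price is nondecreasing in the number of active packets of each type:
\[
\frac{(r+\mu_k)a_k-\lambda\chi_k}{r+\mu_k+\theta}\le\pi(x+e_k,s,z)-\pi(x,s,z)\le a_k .
\]
If $\mu_j=\mu_k$ and $w_j\ge w_k$, then also $0\le\pi(x+e_j,s,z)-\pi(x+e_k,s,z)\le a_j-a_k$.

(2) A loss of utility $\sigma\in\K$ is passed on to the price only in part:
\[
0\le\pi(x,s,z)-\pi(x,s+\sigma,z)\le\frac{\theta}{r+\theta}\,\sigma(0).
\]

(3) If Assumption 2 holds as well, the optimal price is nonincreasing in the signal: for $(z,z')\in\PP$,
\[
\frac{r}{r+\theta}\,a_*(z,z')\le\pi(x,s,z)-\pi(x,s,z')\le a_*(z,z').
\]

\textit{Proof.} The zero function belongs to $\C$, because $\Delta_b\ell=a_b\ge\epsilon_b$. The set $\C$ is closed under uniform limits. By Propositions 2 and 3, $V^\star=\lim_n\T^n0$ belongs to $\C$. Now apply (\ref{twosided}) to each kind of shift and use $\pi=u^\star-s(0)$. \eop

\head{Remark 1} Parts (1) and (2) hold for every finite Markov signal and every dependence of $p_z$ on $z$. In part (2), $\sigma=\psi_t$ represents one more purchase made $t$ time units ago, and $\sigma=\psi_t-\psi_{t'}$ with $t<t'$ makes an earlier purchase more recent. In both cases neither the price nor the purchase probability $p_z(u^\star)$ goes up.

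\head{Remark 2} Suppose that the rates and packet types are fixed, $\xi$ has a uniformly bounded density, and $\kappa$ and $\eta$ are $O(1/N)$. Then $\omega=O(1/N)$, so $\theta$ is bounded. If Assumption 1 holds with a fixed relative margin, the upper and lower bounds displayed in (1), and those in (3), differ by a factor that does not grow with $N$. This includes the memoryless pool with $\kappa$ proportional to $N^{-2}$, the scaling used in \cite{ZCB}.

\subsection{Sharpness of the Condition}
Some condition is needed for part (1). An active appliance cannot buy, so a busy pool makes fewer purchases in the near future, and cooling it further destroys less utility. This pushes the price down as $x$ grows. The next result shows that (\ref{single}) is the exact bound on $\lambda\eta$ below which the tracking penalty always prevails.

\head{Proposition 4} Let $m=1$ and $w_1=1$, and fix $N\ge2$, $r$, $\mu$, $\kappa$ and $C\ge0$. The optimal price is nondecreasing in $x$ for all $\lambda$, $\psi$, $Q$ and $p_z$ with $\lambda\psi(0)=C$ if and only if $C\le2\kappa(r+\mu)/(r+2\mu)$.

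\textit{Proof.} Here $a_1=2\kappa/(r+2\mu)$, and sufficiency is Theorem 1. Suppose $C>(r+\mu)a_1$. Take a constant signal, the constant kernel $\psi\equiv\eta=C/\lambda$, and $\xi=\eta+\zeta$ with $\zeta$ standard normal. The optimal price is then unique. We let $\lambda\to0$.

Let $\ell_0=\ell(0,0)$, which does not depend on $\lambda$. Starting from $s=\psi$, a purchase has net utility at most $\zeta-\ell_0$, so (\ref{V}) gives $0\le V^\star(x,\psi)=O(\lambda)$. In the same way
\[
0\le V^\star(x,0)\le\frac{N\lambda}{r}\,\E(\eta+\zeta-\ell_0)^+=O(1).
\]
Hence $u^\star(x,0)=\ell_0+a_1x+V^\star(x,0)+O(\lambda)$ is bounded, and $H(u^\star(x,0))=C+O(\lambda)$. At $s=0$ the Bellman equation becomes
\[
(r-L)V^\star(x,0)=(N-x)C+O(\lambda).
\]
By (\ref{commute}), $\Delta_1V^\star(x,0)=-C/(r+\mu)+O(\lambda)$. Therefore
\[
\pi(x+1,0)-\pi(x,0)=a_1-\frac{C}{r+\mu}+O(\lambda),
\]
which is negative for small $\lambda$. \eop

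\section{Signal Monotonicity in the Memoryless Pool}\label{memoryless}

In this section the pool is memoryless. We write $i$ for $x$, and we put
\[
a=\frac{2\kappa}{r+2\mu},\qquad\epsilon_1=\frac{(r+\mu)a}{r+\mu+\theta},\qquad\epsilon_2=\frac{\mu\epsilon_1}{r+\mu+\theta}.
\]
Theorem 1 applies without any assumption and gives
\begin{equation}\label{strict}
0<\epsilon_1\le\pi(i+1,z)-\pi(i,z)\le a .
\end{equation}
The Bellman equation is $(r-L-Q)J=g-(N-i)H_z(\pi)$. Taking differences in $i$ yields, for $0\le i\le N-1$,
\begin{equation}\label{priceeq}
(r+\mu-L-Q)\pi(i,z)=\Delta_1g(i,z)+\Psi_z^i\big(\pi(i,z),\pi(i+1,z)\big),
\end{equation}
where
\[
\Psi_z^i(v,v')=H_z(v)+(N-i-1)\lambda\int_v^{v'}p_z(t)\,dt .
\]
The second argument is not needed when $i=N-1$. In this setting any ordered coupling suffices for comparing signal levels.

\head{Theorem 2} Consider the memoryless pool with an ordered coupling.

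(1) For all $(z,z')\in\PP$ and $i\le N-1$, we have $\pi(i,z)\ge\pi(i,z')$.

(2) Suppose that every pair in $\PP$ has either $z=z'$ or $R\delta(z,z')=1$. Let $\tau$ be the time at which the copies first coincide, and let $\beta(z,z')=\E e^{-(r+\mu)\tau}$. Then, for all $(z,z')\in\PP$ and $i\le N-2$,
\[
\pi(i,z)-\pi(i+1,z')\ge\epsilon_2-(a+\epsilon_2)\beta(z,z').
\]

\textit{Proof.} For $k\in\{0,1\}$ let $F(i,z,z')=\pi(i,z)-\pi(i+k,z')$, with $0\le i\le N-1-k$. We claim that if $i$ minimizes $F(\cdot,z,z')$, then at this point
\begin{equation}\label{minprinciple}
(r+\mu-\hat Q)F\ge2\kappa(R\delta-k)+k\mu\epsilon_1-\theta F^+ .
\end{equation}
Subtract (\ref{priceeq}) at $(i+k,z')$ from (\ref{priceeq}) at $(i,z)$. The terms in $g$ differ by $2\kappa(R\delta-k)$. The terms in $L$ satisfy
\[
L\pi(i,z)-L\pi(i+k,z')=\mu i[F(i-1)-F(i)]+k\mu\,\Delta_1\pi(i,z')\ge k\mu\epsilon_1 .
\]
For the terms in $\Psi$, suppose first that $i+k\le N-2$, and put $v=\pi(i+k,z')$ and $v'=\pi(i+k+1,z')$. Then
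\[
\Psi_z^i\big(\pi(i,z),\pi(i+1,z)\big)\ge\Psi_{z'}^{i+k}\big(\pi(i,z),\pi(i+1,z)\big)\ge\Psi_{z'}^{i+k}(v+F,v'+F)\ge\Psi_{z'}^{i+k}(v,v')-\theta F^+ .
\]
The first inequality uses $p_z\ge p_{z'}$ and (\ref{strict}). The second uses $F(i+1)\ge F(i)$. For the third, $0\le v'-v\le a$ implies that $t\mapsto\Psi_{z'}^{i+k}(v+t,v'+t)$ has slope between $-\lambda(1+N\omega)$ and $0$. If $i+k=N-1$, the left side is at least $H_{z'}(v+F)\ge H_{z'}(v)-\theta F^+$, which is the same bound. This proves (\ref{minprinciple}).

For part (1) take $k=0$. At a negative global minimum of $F$, the left side of (\ref{minprinciple}) would be negative and the right side nonnegative.

For part (2) take $k=1$ and $W=F-\epsilon_2+(a+\epsilon_2)\beta$. When $z=z'$ we have $W=F+a\ge0$ by (\ref{strict}). So a negative global minimum of $W$ would occur at a pair with $R\delta=1$, where $\hat Q\beta=(r+\mu)\beta$. At such a minimum $F<\epsilon_2$, and (\ref{minprinciple}) gives
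\[
0>(r+\mu-\hat Q)W\ge\mu\epsilon_1-\theta\epsilon_2-(r+\mu)\epsilon_2=0,
\]
a contradiction. \eop

\head{Remark 3} The trapezoidal density of \cite{ZCB} is proportional to $\min\{1,(T_{\max}-T)/(T_{\max}-\hat T)\}$. It increases with $\hat T$ in likelihood ratio order, so $p_{z'}\le p_z$ when $y(z')\ge y(z)$. For the clipped signal, use a common clock and draw both new directions from one uniform variable. This preserves the relations $y\le y'$ and $D\le D'$. Part (1) then gives property (3) of \cite{ZCB}, and also shows that the price is nonincreasing in the direction $D$.

\head{Remark 4} For the clipped signal with $R\Delta y=1$, apply part (2) to copies with equal directions that are at most one step apart. If two distinct copies are both at least $n$ steps from the limits, they cannot meet within $n$ transitions, so $\beta\le(\gamma/(\gamma+r+\mu))^n$. Property (2) of \cite{ZCB} therefore holds as soon as
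\[
n\ge\frac{\log(1+a/\epsilon_2)}{\log(1+(r+\mu)/\gamma)} .
\]
For fixed rates this boundary layer contains $O(\log N)$ levels. The next result shows that the correction term cannot be dropped, however the limits are handled.

\head{Proposition 5} Consider a memoryless pool with $Q=\gamma Q_0$, where $Q_0$ has a single closed communicating class. For all sufficiently large $\gamma$,
\begin{equation}\label{reverse}
\pi(i+1,z')>\pi(i,z)\qquad\text{for all $i\le N-2$ and all $z,z'$}.
\end{equation}
If in addition $\xi$ has a positive density on $(0,U_{\max})$ and no mass elsewhere, and $\kappa$ is small enough, then for every $\gamma$ all prices lie in $(0,U_{\max})$. In that case the optimal price is unique and truncation does not remove (\ref{reverse}).

\textit{Proof.} The function $J_0$ lies between $0$ and $\max g/r$. Hence $\ell$, $V^\star$ and $\pi$ are bounded uniformly in $\gamma$. By (\ref{priceeq}), so is $\gamma Q_0\pi(i,\cdot)$. The null space of $Q_0$ consists of the constants, so $\pi(i,z)-\pi(i,z')=O(1/\gamma)$. Since $\epsilon_1$ does not depend on $\gamma$, (\ref{reverse}) follows from (\ref{strict}).

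At a maximum of $\pi$, (\ref{priceeq}) gives $(r+\mu)\pi\le\Delta_1g+H_z(\pi)$, and at a minimum it gives the reverse inequality. We have $H_z(v)=0$ for $v\ge U_{\max}$ and $H_z(v)\ge\lambda\E_z\xi$ for $v\le0$. Thus $0<\pi<U_{\max}$ whenever
\[
\max|\Delta_1g|<\min\big\{(r+\mu)U_{\max},\ \lambda\min_z\E_z\xi\big\},
\]
which holds for small $\kappa$. \eop

Multiplying $Q$ by a constant has the same effect on (\ref{priceeq}) as dividing $r$, $\lambda$, $\mu$ and $\kappa$ by it. The failure thus also occurs for a fixed signal when these four parameters are scaled down.

\section{Packets of Fixed Length}\label{fixed}

Suppose now that every packet has unit power and lasts exactly $d$ time units, while preferences evolve as in Sec.~\ref{model}. The vector $x$ is replaced by the committed load curve, where $x(t)$ is the number of current packets that will still be running after time $t$. This curve is integer valued, nonincreasing, right continuous and zero on $[d,\infty)$, and $|x|=x(0)\le N$. A purchase adds $\mathbf 1_{[0,d)}$ to it. Put
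\[
a_1=\frac{2\kappa(1-e^{-rd})}{r},\qquad a_*=2\kappa R\int_0^de^{-rt}e^{t\hat Q}\delta\,dt,
\]
and use these values in (\ref{theta}) and in Assumption 2.

\head{Theorem 3} Suppose that $\lambda(\eta+a_1)\le2\kappa$. If two load curves satisfy $x\le x'$ pointwise and $|x'|<N$, then
\[
0\le\pi(x',s,z)-\pi(x,s,z)\le2\kappa\int_0^de^{-rt}[x'(t)-x(t)]\,dt .
\]
Part (2) of Theorem 1 also holds, and so does part (3) under Assumption 2.

\textit{Proof.} See Appendix \ref{appB}.
\medskip

The price is thus nondecreasing in the number of active packets and in the remaining time of each of them. The hypothesis holds whenever $\lambda d+\lambda\eta/(2\kappa)\le1$.

\section{Conclusion}\label{conclusion}

Under Assumption 1, the optimal RSR price remains monotone, with explicit sensitivities, when purchases feed back on preferences through a convex kernel and packets are heterogeneous. Monotonicity in the signal follows under Assumption 2, and under an ordered coupling alone in the memoryless pool. Monotonicity at equal tracking error needs a boundary correction.

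Several questions remain. Condition (\ref{single}) is optimal as a bound on the product $\lambda\eta$, but we do not claim that it is necessary for each fixed $\lambda$. When mean durations differ, or packets have fixed length, our conditions typically limit $\lambda$ to the order of the completion rates. We do not know whether (\ref{direct}) can be removed when $\psi\ne0$. Finally, purchases in our model translate the preference distribution, and a model in which they also change its shape is not covered.

\appendices
\section{Proof of Proposition 3}\label{appA}

Let $V\in\C$, let $u$, $h$ and $\Phi$ be the associated functions, and put $G=\G V$. We use two facts repeatedly. By (\ref{twosided}), applied to an addition and to the memory shift $\psi$,
\begin{equation}\label{jump}
0\le\nabla_ju\le\Delta_ju+\eta\le a_j+\eta .
\end{equation}
Also, every nonnegative function $f$ satisfies
\begin{equation}\label{gen}
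(L+Q)f\ge-(N\bar\mu+\bar\gamma)f .
\end{equation}
This applies to all the differences below, because their domains are closed under the transitions of $L$ and $Q$.

\medskip\noindent\textit{Step 1: $G$ satisfies} (S).
Fix a shift $b$ and a pool shift $b'$, and let $S=\Delta_{b'}\Delta_bV\ge0$. We bound the three terms of (\ref{id3}). The last two are nonnegative by (M) and Lemma 1(2).

If the first coefficient is positive, then $u$ is defined at all four corners. Write
\[
v=u_{00},\qquad c=u_{10}-u_{00},\qquad v'=u_{01},\qquad c'=u_{11}-u_{01}.
\]
By (M), $v'\ge v$ and $c,c'\ge\epsilon_b$. Since $\Delta_{b'}\Delta_b\ell=0$ and $S$ is nonnegative everywhere, $c'-c=-\nabla S\le S$. The shift $b'$ does not change the exogenous state, so one function $\Gamma$ serves for both edges in the direction $b$. Lemma 1(1) gives
\[
\Delta_{b'}\Delta_bh=\Gamma(v,c)-\Gamma(v',c')\ge\Gamma(v,c)-\Gamma(v,c+S)\ge-\lambda S .
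\]
In all cases, therefore, $\Delta_{b'}\Delta_b\Phi\ge-N\lambda S$.

By (\ref{id1}) and (\ref{gen}),
\[
\Delta_{b'}\Delta_b(L+Q)V=(L+Q-\mu_b-\mu_{b'})S\ge-[(N+2)\bar\mu+\bar\gamma]S .
\]
Together with (\ref{Lambda}) and (\ref{T}), these bounds give $\Delta_{b'}\Delta_bG\ge0$.

\medskip\noindent\textit{Step 2: for every shift $b$,}
\begin{equation}\label{step2}
\Delta_b\nabla G\le\Big(1+\frac r\Lambda\Big)(a_b-\epsilon_b).
\end{equation}
Let $c=\Delta_bu$ and $W=c-\epsilon_b\ge0$, so that $\Delta_b\nabla V=a_b-\epsilon_b-W$. Apply (\ref{id3}) with $\nabla_j$ in place of $\Delta_{b'}$, and define $v$, $v'$ and $c'$ from the four corners as in Step 1.

If the first coefficient is positive, then $c'\ge\epsilon_b$, and $0\le v'-v\le a_j+\eta$ by (\ref{jump}). Parts (1) and (3) of Lemma 1 give
\[
\nabla_j\Delta_bh=\Gamma(v,c)-\Gamma(v',c')\le\lambda W+\Gamma(v,\epsilon_b)-\Gamma(v',\epsilon_b)\le\lambda W+\lambda\omega\epsilon_b .
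\]
So the first term of (\ref{id3}) is at most $N\lambda(W+\omega\epsilon_b)$. The second term is $\Gamma(v,c)\le\lambda c$.

The third term is present only when $b$ is an addition, say of type $k$. Since $H_z$ is $\lambda$-Lipschitz, (\ref{jump}) bounds this term by $\lambda(\eta+\Delta_ju)$. If $\mu_j\ne\mu_k$, we use $\Delta_ju\le a_j$. If $\mu_j=\mu_k$, then $\Delta_ju-\Delta_ku$ is an exchange difference when $w_j\ge w_k$ and the negative of one otherwise. In both cases (\ref{twosided}) gives $\Delta_ju\le c+(a_j-a_k)^+$. The average of the third term over $j$ is therefore at most $\lambda(\chi_b+c)$. This bound is trivially valid for the other shifts too.

Adding the three bounds and using $c=W+\epsilon_b$, we obtain
\begin{equation}\label{nonlinear}
\Delta_b\nabla\Phi\le(N+2)\lambda W+\theta\epsilon_b+\lambda\chi_b .
\end{equation}

Next apply $\Delta_b$ to (\ref{id2}) with $f=V$. The subtracted sum is nonnegative by (S). Moreover $(L+Q)(a_b-\epsilon_b)\le0$. Indeed, $a_b-\epsilon_b$ is constant for a pool shift, and for the signal shift it equals $\theta a_*/(r+\theta)$, to which (\ref{super}) applies. Hence, by (\ref{id1}) and (\ref{gen}),
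\begin{equation}\label{linear}
\Delta_b\nabla(L+Q)V\le(L+Q-\mu_b)(a_b-\epsilon_b-W)\le-\mu_b(a_b-\epsilon_b)+[(N+1)\bar\mu+\bar\gamma]W .
\end{equation}
Insert (\ref{nonlinear}) and (\ref{linear}) in (\ref{T}). By (\ref{Lambda}) the total coefficient of $W$ is nonpositive, so
\[
\Delta_b\nabla G\le a_b-\epsilon_b+\frac1\Lambda\big[\theta\epsilon_b+\lambda\chi_b-\mu_b(a_b-\epsilon_b)\big].
\]
By (\ref{eps}) the bracket equals $r(a_b-\epsilon_b)$, which proves (\ref{step2}).

\medskip\noindent\textit{Step 3: the passage of time.}
If $b$ is the memory shift $\sigma$, let $b_t$ be the memory shift $\sigma_t$. For the other shifts let $b_t=b$. In all cases $a_{b_t}-\epsilon_{b_t}\le a_b-\epsilon_b$, because for a memory shift the left side is $\theta\sigma(t)/(r+\theta)$. We omit the exogenous state from the notation. By Step 1,
\[
\Delta_{b'}\Delta_b\T V(x,s)=\int_0^\infty\Lambda e^{-(r+\Lambda)t}\,\Delta_{b'_t}\Delta_{b_t}G(x,s_t)\,dt\ge0,
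\]
so $\T V$ satisfies (S). For (M), write
\[
\Delta_b\nabla\T V(x,s)=\int_0^\infty\Lambda e^{-(r+\Lambda)t}\sum_jq_j\big[\Delta_{b_t}G(x+e_j,s_t+\psi_t)-\Delta_{b_t}G(x,s_t)\big]dt .
\]
By (\ref{convex}), $\psi-\psi_t$ is a memory shift. Step 1 then shows that replacing $\psi_t$ by $\psi$ does not decrease the integrand. Consequently
\begin{equation}\label{flow}
\Delta_b\nabla\T V(x,s)\le\int_0^\infty\Lambda e^{-(r+\Lambda)t}\,\Delta_{b_t}\nabla G(x,s_t)\,dt .
\end{equation}
By (\ref{step2}) the right side is at most $a_b-\epsilon_b$. This is (M) for $\T V$. \eop

\section{Proof of Theorem 3}\label{appB}

The cost of never selling again is now
\[
J_0(x,z)=\kappa\,\E\int_0^\infty e^{-rt}[x(t)-\bar n-Ry(z(t))]^2dt .
\]
The purchase difference is $\nabla f=f(x+\mathbf 1_{[0,d)},s+\psi,z)-f(x,s,z)$, and therefore
\[
\ell=2\kappa\int_0^de^{-rt}\big[x(t)-R(e^{tQ}y)(z)\big]dt+s(0)+\text{const}.
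\]
The identity $J=J_0-V^\star$ and Proposition 2 hold with the same proofs, with $L=0$ and with $\G V(x_t,s_t,z)$ under the integral in (\ref{T}).

Keep the memory and signal shifts. The relations $\Delta_b\ell=a_b$ and (\ref{super}) still hold for them. Replace additions and exchanges by \emph{load shifts} $x\mapsto x+b$, where $b$ is a nonnegative, integer valued, right continuous step function that vanishes on $[d,\infty)$. For these put
\[
|b|=b(0),\qquad\mu_b=\epsilon_b=0,\qquad a_b=\Delta_b\ell=2\kappa\int_0^\infty e^{-rt}b(t)\,dt,\qquad b_t=b(t+\cdot).
\]
Define $\C$ by (S) and (M), imposed whenever all the states involved are admissible. A purchase preserves admissibility at any state with an idle appliance, so (\ref{twosided}) and $0\le\nabla u\le a_1+\eta$ hold on $\C$ as before. Identity (\ref{id3}) is valid for all nonnegative integers $|b|$ and $|b'|$.

Step 1 of Appendix \ref{appA} is thus unchanged, and so is Step 2 for memory and signal shifts. For a load shift, the third term of (\ref{id3}) is at most $|b|\lambda(a_1+\eta)$, and Step 2 gives
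\begin{equation}\label{load}
\Delta_b\nabla G\le a_b+\frac{\lambda(a_1+\eta)}{\Lambda}\,b(0).
\end{equation}

In Step 3, a new packet differs from one of age $t$ by the load shift $\mathbf 1_{[(d-t)^+,d)}$ and the memory shift $\psi-\psi_t$. The corners needed to replace the old packet by a new one are admissible, since each adds one packet to an admissible curve with an idle appliance. So (S) for $\T V$ and (\ref{flow}) follow as before, with $x_t$ in place of $x$ under the integrals. This proves (M) for memory and signal shifts.

For a load shift, $a_{b_t}=2\kappa e^{rt}\int_t^\infty e^{-rv}b(v)\,dv$. Exchanging the order of integration gives
\[
\int_0^\infty\Lambda e^{-(r+\Lambda)t}a_{b_t}\,dt=a_b-2\kappa\int_0^\infty e^{-(r+\Lambda)t}b(t)\,dt .
\]
Hence (\ref{flow}) and (\ref{load}) yield
\[
\Delta_b\nabla\T V\le a_b-\big[2\kappa-\lambda(a_1+\eta)\big]\int_0^\infty e^{-(r+\Lambda)t}b(t)\,dt\le a_b .
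\]
So $\T$ preserves $\C$, and $V^\star\in\C$ as in the proof of Theorem 1. The theorem follows from (\ref{twosided}), with $b=x'-x$ for the first claim. \eop

\begin{thebibliography}{99}

\bibitem{PLC}
I.~Ch. Paschalidis, B.~Li, and M.~C. Caramanis.
Demand-side management for regulation service provisioning through internal pricing.
\emph{IEEE Trans. Power Systems}, 27(3):1531--1539, 2012.

\bibitem{BCP}
E.~Bilgin, M.~C. Caramanis, and I.~Ch. Paschalidis.
Smart building real time pricing for offering load-side regulation service reserves.
In \emph{52nd IEEE Conference on Decision and Control}, 2013.

\bibitem{BCPC}
E.~Bilgin, M.~C. Caramanis, I.~Ch. Paschalidis, and C.~G. Cassandras.
Provision of regulation service by smart buildings.
\emph{IEEE Trans. Smart Grid}, 2016. doi:10.1109/TSG.2015.2501428.

\bibitem{ZB}
B.~Zhang and J.~Baillieul.
A packetized direct load control mechanism for demand side management.
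In \emph{51st IEEE Conference on Decision and Control}, pages 3658--3665, 2012.

\bibitem{ZCB}
B.~Zhang, M.~C. Caramanis, and J.~Baillieul.
Optimal provision of regulation service reserves under dynamic energy service preferences.
arXiv:1403.4828, 2014.

\bibitem{Lippman}
S.~A. Lippman.
Applying a new device in the optimization of exponential queuing systems.
\emph{Operations Research}, 23(4):687--710, 1975.

\bibitem{WS}
R.~R. Weber and S.~Stidham.
Optimal control of service rates in networks of queues.
\emph{Advances in Applied Probability}, 19(1):202--218, 1987.

\bibitem{Koole}
G.~Koole.
Monotonicity in Markov reward and decision chains: Theory and applications.
\emph{Foundations and Trends in Stochastic Systems}, 1(1):1--76, 2006.

\bibitem{KLT}
R.~Kumar, M.~E. Lewis, and H.~Topaloglu.
Dynamic service rate control for a single server queue with Markov modulated arrivals.
arXiv:1307.2601, 2013.

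\bibitem{Zipkin}
P.~Zipkin.
On the structure of lost-sales inventory models.
\emph{Operations Research}, 56(4):937--944, 2008.

\bibitem{ASS}
A.~Alfonsi, A.~Schied, and A.~Slynko.
Order book resilience, price manipulation, and the positive portfolio problem.
\emph{SIAM J. Financial Mathematics}, 3(1):511--533, 2012.

\end{thebibliography}

\end{document}
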